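\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\H}{\mathbb{H}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\KL}{\mathbf{d}_{\rm KL}}
\newcommand{\dB}{\mathbf{d}_{\rm B}}
\newcommand{\Hb}{\overline{\mathbb{H}}_{\epsilon,T}(\theta)}

\title{Rate-Distortion Bounds for Learning from Arbitrarily Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence models learn from data in which earlier labels shape later inputs. Jeon and Van Roy bound the error of an optimal Bayesian learner from both sides by a rate-distortion function. For iid data, their distortion is the error of a single prediction. For dependent data, it is the error of another Bayesian learner, and so is no simpler than the quantity being bounded. We remove the iid assumption from the single-prediction theorem. Our upper and lower bounds agree within a factor of four for every process, with no mixing, stationarity, or boundedness assumption. The main tool is a reduction to iid data: the optimal error is within a factor of two of the error of Bayesian learning on inputs which are resampled from the history and labeled afresh. This factor is sharp in both directions. When labels have Gaussian noise or bounded logits, we also determine the error up to constants from the prior mass of models which agree with the truth on the observed inputs, both in expectation and with high probability. These results apply to transformers and to nonlinear autoregressions which need not be stable.
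\end{abstract}

\section{Introduction}

Much of the data on which machine learning now relies is far from iid. A language model reads tokens which were its prediction targets a moment earlier, and an interactive agent chooses what to observe based on what it has seen. A single early event can determine which inputs appear for the rest of time. A theory of learning should say how much error is unavoidable in such settings, in terms which can be evaluated without first solving the learning problem.

Jeon and Van Roy \cite{JVR} approach this question through Shannon's theory of lossy compression. Their main theorem states that the average error $\Lc_T$ of the optimal learner satisfies
\begin{equation}\label{eq:jvr}
\sup_{\epsilon\ge0}\ \min\left\{\frac{\H_{\epsilon,T}(\theta)}{T},\epsilon\right\}\ \le\ \Lc_T\ \le\ \inf_{\epsilon\ge0}\ \frac{\H_{\epsilon,T}(\theta)}{T}+\epsilon .
\end{equation}
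Here $\H_{\epsilon,T}(\theta)$ is the least information about the unknown parameter $\theta$ which a proxy $\tilde\theta$ must carry to have distortion at most $\epsilon$. For iid data, they show that distortion may be measured by one prediction made from the proxy.

For dependent data, the distortion is instead the $T$-step error of a Bayesian learner who is told $\tilde\theta$. This version is circular. A constant proxy has rate $0$ and distortion $\Lc_T$, so it always attains the upper bound in \eqref{eq:jvr}. To get concrete bounds one returns to single predictions, and then the lower bound is lost. We show that this step can overstate the error by a factor of $T-1$.

In this work we establish a single-prediction theorem for all processes. We allow the proxy to be chosen in hindsight, after the data are seen, and we charge for this in its rate. The resulting function $\Hb$ satisfies (Theorem \ref{th:main})
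$$\sup_{\epsilon\ge0}\ \min\left\{\frac{\Hb}{T},\epsilon\right\}\ \le\ \Lc_T\ \le\ \inf_{\epsilon\ge0}\left(\sqrt{\frac{\Hb}{T}}+\sqrt\epsilon\right)^2,$$
and the two sides agree within a factor of four. Some loss relative to the factor of two in \eqref{eq:jvr} is necessary: four cannot be replaced by $3.14$. We do not determine the best constant, and for iid data the constants in \eqref{eq:jvr} are better than ours.

The upper bound is the difficult half. A proxy chosen in hindsight is correlated with the label noise, so it can be close to the true predictive distributions and still predict the realized labels badly. We overcome this by comparing the process with an iid \emph{replay} of itself, with optimal constants (Theorems \ref{th:replay} and \ref{th:sharp}). We then derive bounds which involve neither a posterior distribution nor an optimization over proxies (Theorem \ref{th:explicit}), and extend them from the expected error to the realized error (Theorem \ref{th:path}). We close with applications to sequence models.

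\section{Related Works}

\subsection{Rate-Distortion Theory}

Our framework is that of \cite{JVR}, whose treatment of sequences builds on \cite{JLLV}. From \cite{JVR} we also take the idea of proving a lower bound by using data as the proxy. Kavian, Zaidi, and Sefidgaran \cite{KZS} recently gave rate-distortion upper bounds on the generalization gap for Markov data. Those bounds grow with the mixing time. Ziemann \cite{Ziemann} gives information-theoretic upper bounds for linear autoregression which, for finite classes, do not require stability. Matching minimax bounds are known for particular dependent sources, such as finite Markov chains \cite{HJW}. To our knowledge, no previous result characterizes the Bayesian error by a single-prediction distortion for general priors and general dependence.

\subsection{Entropy and Prior Mass}

For iid data, Yang and Barron \cite{YB} relate error to metric entropy, and Haussler and Opper \cite{HO} bound it from both sides by Laplace transforms of divergences under the prior. Theorem \ref{th:explicit} is a counterpart of the latter result for dependent data. The bounds of \cite{HO} can be applied to an entire trajectory viewed as one observation, but each can then be off by a factor of order $T$ (Section \ref{sec:compare}). We use Barron's resolvability argument \cite{Barron} in Lemma \ref{le:proxy}. In Lemma \ref{le:posterior} we use the square-root likelihood argument of Zhang \cite{Zhang}, versions of which for dependent data appear in \cite{AKKS,Ziemann}.

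\subsection{Decoupling}

Drawing fresh labels along a realized sequence of inputs is the tangent sequence construction of probability theory \cite{PG}. The closest antecedent of Lemma \ref{le:decouple} is the theorem of Bradac, Singla, and Zuzic \cite{BSZ} that adaptivity gains at most a factor of two in monotone submodular probing. As in their proof, we pass through an observer who sees both the real and the fresh outcomes. Their objective is a submodular function of independent outcomes. Ours is the mutual information with a latent variable, which need not be submodular in the realized labels. We also resample the inputs and prove a reverse inequality.

\section{A Framework for Learning}

\subsection{Data Generating Process}

All random variables take values in standard Borel spaces, and information is measured in nats. The parameter $\theta$ has prior $\pi$, and $H_t=(X_0,Y_1,\ldots,X_{t-1},Y_t,X_t)$ denotes the history of inputs and labels. Each parameter value $\nu$ specifies label distributions $P_\nu(\cdot|x)$. These have jointly measurable densities $p_\nu(y|x)$ with respect to a $\sigma$-finite measure. We assume that
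$$\Pr(Y_{t+1}\in\cdot\,|\theta,H_t)=P_\theta(\cdot|X_t),\qquad X_0\perp\theta,\qquad X_{t+1}\perp\theta\,|\,(H_t,Y_{t+1}).$$
The first condition loses no generality, since $X_t$ may contain as much of the past as is needed. The others are assumed in \cite{JVR} as well. They allow each input to be any randomized function of the preceding data. In a language model, for example, $X_t$ is the window of most recent tokens.

\subsection{Error}

Let $P_t^*=P_\theta(\cdot|X_t)$ and $\hat P_t=\Pr(Y_{t+1}\in\cdot|H_t)$. By the chain rule, the error of the optimal learner over a horizon $T\ge1$ is
$$\Lc_T=\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|\hat P_t)\right]=\frac{\I(\theta;H_T)}{T}.$$
We write $\hat\mu=\frac1T\sum_{t=0}^{T-1}\delta_{X_t}$ for the empirical distribution of the inputs.

\section{Requisite Information Theory}

Besides the chain rule and the data processing inequality, we use three standard facts \cite{PW}.

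\begin{lemma}{\bf (variational formulas)}\label{le:var}
\begin{enumerate}
\item[(i)] For all random variables $A,B,C$ and every distribution $Q_C$ determined by $C$,
$$\E\left[\KL(\Pr(B\in\cdot|A,C)\|Q_C)\right]=\I(A;B|C)+\E\left[\KL(\Pr(B\in\cdot|C)\|Q_C)\right].$$
\item[(ii)] For every distribution $\rho$ and measurable $f$ with values in $[0,\infty]$,
$$-\ln\int e^{-f}d\rho=\inf_\gamma\left\{\KL(\gamma\|\rho)+\int f\,d\gamma\right\}.$$
If the left side is finite, the infimum is attained by $d\gamma\propto e^{-f}d\rho$.
\item[(iii)] (Donsker--Varadhan) If $\int e^fdQ\le1$, then $\int f\,dP\le\KL(P\|Q)$ whenever the left side is defined.
\end{enumerate}
\end{lemma}

For distributions with densities $p$ and $q$, the Bhattacharyya distance and the R\'enyi divergence of order two are
$$\dB(P,Q)=-\ln\int\sqrt{pq},\qquad \mathbf d_2(P\|Q)=\ln\int_{p>0}\frac{p^2}{q}.$$
For Gaussians with a common covariance, $\KL=4\dB$ and $\mathbf d_2=8\dB$. The next comparison is also classical, and we prove it for completeness.

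\begin{lemma}{\bf (bounded likelihood ratios)}\label{le:ratio}
If $p\le Vq$, then
$$\KL(P\|Q)\le(4+2\ln V)\,\dB(P,Q),\qquad \mathbf d_2(P\|Q)\le2(1+\sqrt V)^2\,\dB(P,Q).$$
\end{lemma}
\begin{proof}
Let $z=\sqrt{p/q}\le\sqrt V$, so that $\int q(z-1)^2=2(1-e^{-\dB})\le2\dB$. The second claim follows from $\mathbf d_2\le\int q(z+1)^2(z-1)^2$. Since $\KL=\int q(2z^2\ln z-z^2+1)$, the first follows if
$$g(z)=2z^2\ln z-z^2+1-\big(2+2\max\{\ln z,0\}\big)(z-1)^2$$
is nonpositive. We have $g(1)=g'(1)=0$. For $z<1$, $g'(z)=4(z\ln z-z+1)\ge0$. For $z>1$, $g''(z)=4/z+2/z^2-6\le0$.
\end{proof}

\section{Connecting Dependent and iid Data}

\subsection{Proxies and Replay}

A \emph{proxy} consists of a measurable family of label distributions $Q_w(\cdot|x)$ and a random index $\tilde\theta$. The index may have any joint distribution with $(\theta,H_T)$. The distortion of a proxy is the error of one prediction, made at an input drawn from $\hat\mu$:
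$$D(\tilde\theta)=\E\left[\int\KL\big(P_\theta(\cdot|x)\,\|\,Q_{\tilde\theta}(\cdot|x)\big)\,\hat\mu(dx)\right].$$
Its rate is
$$R(\tilde\theta)=\min\left\{\I(\theta;\tilde\theta,\hat\mu),\ \I(\tilde\theta;\theta,\hat\mu)\right\}=\I(\theta;\tilde\theta)+\min\left\{\I(\hat\mu;\theta|\tilde\theta),\ \I(\hat\mu;\tilde\theta|\theta)\right\}.$$

\begin{definition}{\bf (hindsight rate-distortion function)}
For $\epsilon\ge0$,
$$\Hb=\inf\left\{R(\tilde\theta):D(\tilde\theta)\le\epsilon\right\}.$$
\end{definition}

The argument of \cite{JVR} uses proxies with $\tilde\theta\perp H_T|\theta$. For these, $R(\tilde\theta)=\I(\theta;\tilde\theta)$. If the data are also iid, the best choice of $Q$ makes $D(\tilde\theta)$ the ``$0$-horizon'' distortion of \cite{JVR}. Our definition thus replaces their independence constraint by a penalty.

We analyze proxies by means of a second data stream. Let $J=(J_1,\ldots,J_n)$ be iid uniform on $\{0,\ldots,T-1\}$ and independent of $(\theta,H_T,\tilde\theta)$. Let $X_i'=X_{J_i}$, and let $Y_i'$ be a \emph{fresh label} for $X'_i$, meaning a draw from $P_\theta(\cdot|X_i')$ which uses new independent randomness. Given $(\theta,H_T)$, the pairs $(X_i',Y_i')$ are iid with input distribution $\hat\mu$. We call them the \emph{replay}.

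For $x=(x_1,\ldots,x_n)$ write $P_\nu^x=\bigotimes_iP_\nu(\cdot|x_i)$, and define $Q_w^x$ in the same way. For a distribution $\rho$ over indices $w$, let
$$M_\rho^x=\int Q_w^x\,\rho(dw),\qquad G_n(\rho)=\E\left[\KL\big(P_\theta^{X'}\|M_\rho^{X'}\big)\right].$$
This is the cumulative error on the replay of a learner who starts from $\rho$ and applies Bayes' rule to the labels, treating the inputs as uninformative. For the true family and the prior $\pi$, we call $\Lc^{\rm replay}_n=G_n(\pi)/n$ the \emph{replay error}.

\subsection{Preliminary Results}

We begin with the inequality which transfers any guarantee for the replay to the original process.

\begin{lemma}{\bf (decoupling)}\label{le:decouple}
For all $T,n\ge1$, all families $Q$, and all distributions $\rho$,
$$\I(\theta;H_T)\le\left(1+\frac Tn\right)G_n(\rho).$$
\end{lemma}
\begin{proof}
Write $k\prec i$ if $(J_k,k)$ precedes $(J_i,i)$ lexicographically. Given $J$, all labels can be generated in one pass. After $X_t$ is drawn, draw the $Y_i'$ with $J_i=t$ in the order $\prec$, and then draw $Y_{t+1}$. In this pass, each input is independent of $\theta$ given everything before it. Each label for $X_t$ has distribution $P_t^*$ given $\theta$ and everything before it.

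For a multiset $s$ of times in $\{0,\ldots,t\}$, let $Z_s$ contain one fresh label for $X_u$ for each $u\in s$, and let
$$e(t,s)=\I(\theta;Y_{t+1}|H_t,Z_s).$$
By Lemma \ref{le:var}(i), $e(t,s)$ is the least expected KL divergence from $P_t^*$ of a prediction computed from $(H_t,Z_s)$. Hence it does not increase when $s$ is enlarged. It is also unchanged when $Y_{t+1}$ is replaced by a fresh label for $X_t$. The chain rule along the pass gives
$$\I(\theta;H_T)\le\I(\theta;H_T,Y'|J)=\underbrace{\sum_{i=1}^n\E\big[e(J_i,\{J_k:k\prec i\})\big]}_{E_{\rm fresh}}+\underbrace{\sum_{t=0}^{T-1}\E\big[e(t,\{J_k:J_k\le t\})\big]}_{E_{\rm real}}.$$
For each $i$,
\begin{align*}
\E\big[e(J_i,\{J_k:k\prec i\})\big]
&\overset{(a)}{\ge}\E\big[e(J_i,\{J_k:k\ne i,\ J_k\le J_i\})\big]\\
&\overset{(b)}{=}\frac1T\sum_{t=0}^{T-1}\E\big[e(t,\{J_k:k\ne i,\ J_k\le t\})\big]\\
&\overset{(c)}{\ge}\frac{E_{\rm real}}{T},
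\end{align*}
where $(a)$ and $(c)$ enlarge the multiset, and $(b)$ holds because $J_i$ is uniform and independent of the other indices. Summing over $i$ yields $E_{\rm real}\le(T/n)E_{\rm fresh}$.

It remains to show that $E_{\rm fresh}\le G_n(\rho)$. Given $J$, expand $\KL(P_\theta^{X'}\|M_\rho^{X'})$ by the chain rule in the order $\prec$. This gives
$$G_n(\rho)=\sum_{i=1}^n\E\left[\KL(P^*_{J_i}\|M_i)\right],$$
where $M_i$ is the conditional distribution of the $i$th label under $M_\rho^{X'}$ given $(Y'_k:k\prec i)$. A marginal of $M_\rho^x$ depends only on the inputs at the retained coordinates. Therefore $M_i$ is computed from $J$, the inputs $X_0,\ldots,X_{J_i}$, and $(Y_k':k\prec i)$. By the minimality of $e$, the $i$th term above is at least the $i$th term of $E_{\rm fresh}$.
\end{proof}

The noise in the replay is independent of the proxy, so hindsight causes no difficulty there.

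\begin{lemma}{\bf (proxies bound replay error)}\label{le:proxy}
For every proxy, if $\rho=\Pr(\tilde\theta\in\cdot)$, then
$$G_n(\pi)\le\I(\theta;\tilde\theta,\hat\mu)+nD(\tilde\theta),\qquad G_n(\rho)\le\I(\tilde\theta;\theta,\hat\mu)+nD(\tilde\theta).$$
\end{lemma}
\begin{proof}
By construction, $X'\perp(\theta,\tilde\theta)|\hat\mu$ and $\E[\KL(P_\theta^{X'}\|Q_{\tilde\theta}^{X'})]=nD(\tilde\theta)$. Then
\begin{align*}
G_n(\pi)
&\overset{(a)}{=}\I(\theta;Y'|\tilde\theta,X')+\E\left[\KL\big(\Pr(Y'\in\cdot|\tilde\theta,X')\|M_\pi^{X'}\big)\right]\\
&\overset{(b)}{\le}nD(\tilde\theta)+\E\left[\KL\big(\Pr(\theta\in\cdot|\tilde\theta,X')\|\pi\big)\right]\\
&\overset{(c)}{\le}nD(\tilde\theta)+\I(\theta;\tilde\theta,\hat\mu),
\end{align*}
where $(a)$ is Lemma \ref{le:var}(i), $(b)$ applies that lemma to the first term and data processing through $\nu\mapsto P_\nu^{X'}$ to the second, and $(c)$ uses $X'\perp(\theta,\tilde\theta)|\hat\mu$.

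For the second claim, let $\gamma=\Pr(\tilde\theta\in\cdot|\theta,X')$. The distributions $P_\theta^{X'}$ and $M_\rho^{X'}$ are the $y$-marginals of $\gamma(dw)P_\theta^{X'}(dy)$ and $\rho(dw)Q_w^{X'}(dy)$. By data processing and the chain rule,
$$\KL(P_\theta^{X'}\|M_\rho^{X'})\le\KL(\gamma\|\rho)+\int\KL(P_\theta^{X'}\|Q_w^{X'})\,\gamma(dw).$$
The right side has expectation $\I(\tilde\theta;\theta,X')+nD(\tilde\theta)\le\I(\tilde\theta;\theta,\hat\mu)+nD(\tilde\theta)$.
\end{proof}

\begin{lemma}{\bf (the history as a proxy)}\label{le:history}
There is a proxy with $\I(\theta;\tilde\theta,\hat\mu)=T\Lc_T$ and $D(\tilde\theta)\le\Lc_T$.
\end{lemma}
\begin{proof}
Take $\tilde\theta=H_T$ and $Q_{H_T}(\cdot|x)=\int P_\nu(\cdot|x)\Pr(\theta\in d\nu|H_T)$. The first claim holds because $H_T$ determines $\hat\mu$. If $B$ is a fresh label for $X_t$, then by Lemma \ref{le:var}(i),
$$\E\left[\KL(P^*_t\|Q_{H_T}(\cdot|X_t))\right]=\I(\theta;B|H_T)\le\E\left[\KL(P_t^*\|\hat P_t)\right].$$
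Averaging over $t$ gives the second.
\end{proof}

\subsection{Main Results}

\begin{theorem}{\bf (replay characterizes error)}\label{th:replay}
For every process and all $T,n\ge1$,
$$\frac{n}{T+n}\,\Lc_n^{\rm replay}\ \le\ \Lc_T\ \le\ \frac{T+n}{T}\,\Lc_n^{\rm replay}.$$
In particular, $\frac12\Lc_T^{\rm replay}\le\Lc_T\le2\Lc_T^{\rm replay}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{le:decouple} with $\rho=\pi$. Lemmas \ref{le:proxy} and \ref{le:history} give $G_n(\pi)\le(T+n)\Lc_T$, which is the lower bound.
\end{proof}

Once the label distributions are fixed, the replay error depends only on the joint distribution of $(\theta,\hat\mu)$. Two processes which share this distribution have errors within a factor of four of each other, however different their mixing times.

\begin{theorem}{\bf (single-prediction rate-distortion bounds for arbitrary data)}\label{th:main}
For every process and all $T\ge1$,
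$$\epsilon^*:=\sup_{\epsilon\ge0}\ \min\left\{\frac{\Hb}{T},\epsilon\right\}\ \le\ \Lc_T\ \le\ \inf_{\epsilon\ge0}\left(\sqrt{\frac{\Hb}{T}}+\sqrt\epsilon\right)^2\ \le\ 4\epsilon^*.$$
\end{theorem}
\begin{proof}
By Lemma \ref{le:history}, $\Hb\le T\Lc_T$ whenever $\epsilon\ge\Lc_T$. This proves the first inequality.

For the second, fix a proxy with rate $R$ and distortion $D$, and fix $T'\ge T$. Replace $X_T,X_{T+1},\ldots$ by a new blank input, at which every $P_\nu$ and $Q_w$ gives the same label distribution. At horizon $T'$, the modified process has total information $T\Lc_T$. Its empirical distribution is a one-to-one function of $\hat\mu$. The proxy therefore has rate $R$ and distortion $TD/T'$, and Lemmas \ref{le:decouple} and \ref{le:proxy} give
\begin{equation}\label{eq:lambda}
T\Lc_T\le\left(1+\frac1\lambda\right)(R+\lambda TD)
\end{equation}
with $\lambda=n/T'$. Every positive rational has this form, so \eqref{eq:lambda} holds for all $\lambda>0$. The infimum of its right side is $(\sqrt R+\sqrt{TD})^2$. Now minimize over proxies.

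Finally, if $\epsilon>\epsilon^*$ then $\Hb/T\le\epsilon^*$. Letting $\epsilon\downarrow\epsilon^*$ proves the third inequality.
\end{proof}

The following form of the upper bound is convenient in applications.

\begin{corollary}{\bf (mixture upper bound)}\label{cor:mixture}
For all families $Q$, distributions $\rho$, and $\lambda>0$,
$$T\Lc_T\le\left(1+\frac1\lambda\right)\E\left[-\ln\int\exp\Big(-\lambda\sum_{t=0}^{T-1}\KL\big(P_t^*\|Q_w(\cdot|X_t)\big)\Big)\rho(dw)\right].$$
\end{corollary}
\begin{proof}
Assume that the expectation is finite. Given $(\theta,H_T)$, draw $\tilde\theta$ from the minimizer $\gamma$ in Lemma \ref{le:var}(ii), which depends only on $(\theta,\hat\mu)$. The expectation then equals $\E[\KL(\gamma\|\rho)]+\lambda TD(\tilde\theta)$. By Lemma \ref{le:var}(i), $\E[\KL(\gamma\|\rho)]\ge\I(\tilde\theta;\theta,\hat\mu)\ge R(\tilde\theta)$. Apply \eqref{eq:lambda}.
\end{proof}

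\subsection{Sharpness}

We first show that the iid theorem of \cite{JVR} cannot be extended with its proxies left unchanged.

\begin{lemma}{\bf (hindsight is necessary)}\label{le:necessary}
For all $T\ge2$, there is a process with $\Lc_T>0$ for which every proxy with $\tilde\theta\perp H_T|\theta$ satisfies
$$\frac{\I(\theta;\tilde\theta)}{T}+D(\tilde\theta)\ge(T-1)\Lc_T.$$
\end{lemma}
\begin{proof}
Let $\theta$ be uniform on $\{0,1\}^T$. The label of input $0$ is uniform on $\{1,\ldots,T\}$, and the label of input $j\ge1$ is $\theta_j$. Let $X_0=0$ and $X_t=Y_1$ for $t\ge1$. Exactly one bit of $\theta$ is revealed, so $T\Lc_T=\ln2$. Since $(\theta,\tilde\theta)\perp Y_1$,
\[
TD(\tilde\theta)\ge\frac{T-1}{T}\sum_{j=1}^T\H(\theta_j|\tilde\theta)\ge\frac{T-1}{T}\H(\theta|\tilde\theta)\ge(T-1)\ln2-\I(\theta;\tilde\theta).\qedhere
\]
\end{proof}

\begin{theorem}{\bf (sharpness of constants)}\label{th:sharp}
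\begin{enumerate}
\item[(i)] For every $\lambda>0$, both constants in Theorem \ref{th:replay} are optimal as $T\to\infty$ with $n/T\to\lambda$.
\item[(ii)] There is a process with $\Lc_T>3.14\,\epsilon^*$.
\item[(iii)] For every $c<\sqrt2$, there are a process and a proxy with $\Lc_T>R/T+D+c\sqrt{RD/T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta$ be uniform on $\{1,\ldots,N\}$, with $N\geq 2$. At input $x\in[0,1]$, the label reveals $\theta$ with probability $x$ and is an erasure otherwise. Then $T\Lc_T/\ln N$ is the probability that some real label reveals $\theta$, and $G_n(\pi)/\ln N$ is the probability that some replayed label does.

In the first process, $X_t=p$ until $\theta$ is revealed and $X_t=0$ afterward. Let $\tau$ be the number of nonzero inputs, which is geometric with mean $1/p$. As $p\to0$, $p\tau$ converges in distribution to a standard exponential. Letting $T\to\infty$ with $n/T\to\lambda$, and then $p\to0$, we have $T\Lc_T/\ln N\to1$ and
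$$\frac{G_n(\pi)}{\ln N}=1-\E\left[\left(1-\frac{p\min\{\tau,T\}}{T}\right)^n\right]\longrightarrow\frac{\lambda}{1+\lambda}.$$
This matches the upper bound of Theorem \ref{th:replay}.

In the second process, $X_0=p$. All later inputs equal $1$ if $Y_1$ reveals $\theta$, and equal $0$ otherwise. Here $T\Lc_T=p\ln N$, and as $p\to0$,
$$\frac{G_n(\pi)}{T\Lc_T}=1-\left(\frac{1-p}{T}\right)^n+\frac{1-p}{p}\left(1-\left(1-\frac pT\right)^n\right)\longrightarrow1-T^{-n}+\frac nT.$$
This matches the lower bound and proves (i).

Return to the first process, with $a>0$ and $T>a/p$. If $p\tau>a$, let $\tilde\theta=\theta$ and predict with $P_\theta$. Otherwise let $\tilde\theta=\emptyset$ and predict with $\int P_\nu\,\pi(d\nu)$. Then
$$R\le\H(\tilde\theta)\le\ln2+\Pr(p\tau>a)\ln N,\qquad TD=\E\left[p\tau\,\mathbf 1\{p\tau\le a\}\right]\ln N.$$
Divide by $T\Lc_T$, let $N,T\to\infty$, and then let $p\to0$. The two right sides tend to $u=e^{-a}$ and $v=1-(1+a)e^{-a}$. At $a=1.146$ both are below $0.318$. Since $\epsilon^*\le\max\{R/T,D\}$ for every proxy, (ii) follows. As $a\to0$, $(1-u-v)/\sqrt{uv}\to\sqrt2$, which gives (iii).
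\end{proof}

\subsection*{Summary}
\begin{itemize}
\item For every process, the error is within a sharp factor of two of the error on an iid replay of equal length.
\item A single-prediction rate-distortion function determines the error within a factor of four.
\item Hindsight and the square-root cross term are both necessary.
\end{itemize}

\section{Characterizing Error via Prior Mass}

Theorem \ref{th:main} leaves an optimization over proxies. Moreover, when $\hat\mu$ determines the labels, the rate $\I(\theta;\tilde\theta,\hat\mu)$ is as hard to bound from below as the error itself. This section removes both difficulties. Our bounds are expressed through
$$b(\nu)=\sum_{t=0}^{T-1}\dB\big(P_t^*,P_\nu(\cdot|X_t)\big),\qquad \Phi_T(s)=\E\left[-\ln\int e^{-s\,b(\nu)}\pi(d\nu)\right],\quad s>0.$$
The random function $b$ is the distance from the truth on the observed inputs, and $\Phi_T$ measures how little prior mass lies nearby.

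\subsection{Preliminary Results}

Define the likelihood ratio
$$\Lambda(\nu)=\prod_{t=0}^{T-1}\frac{p_\nu(Y_{t+1}|X_t)}{p_\theta(Y_{t+1}|X_t)},\qquad Z=\int\Lambda\,d\pi.$$
The distribution of each input given the preceding data does not involve $\theta$. The posterior therefore has density $\Lambda/Z$ with respect to $\pi$.

\begin{lemma}{\bf (square-root likelihood bound)}\label{le:sqrt}
For every $\nu$, $\Lambda(\nu)=0$ almost surely on $\{b(\nu)=\infty\}$, and
$$\E\left[\sqrt{\Lambda(\nu)}\,e^{b(\nu)}\,\mathbf 1\{b(\nu)<\infty\}\right]\le1.$$
\end{lemma}
\begin{proof}
Given $(\theta,H_t)$, the square root of the $t$th factor of $\Lambda(\nu)$ has mean $\exp(-\dB(P_t^*,P_\nu(\cdot|X_t)))$. If the distance is infinite, the factor vanishes almost surely. The inequality follows by conditioning on $(\theta,H_t)$ for $t=T-1,\ldots,0$ in turn.
\end{proof}

\begin{lemma}{\bf (a posterior sample is close on the observed inputs)}\label{le:posterior}
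If, given $(\theta,H_T)$, $\tilde\theta$ is drawn from $\Pr(\theta\in\cdot|H_T)$, then $\E[b(\tilde\theta)]\le T\Lc_T$.
\end{lemma}
\begin{proof}
Assume that $\Lc_T<\infty$. Let $\imath(\nu,H_T)$ be the logarithm of the posterior density with respect to $\pi$. The variable $\imath(\theta,H_T)$ is integrable with mean $T\Lc_T$, and $(\tilde\theta,H_T)$ has the same distribution as $(\theta,H_T)$. Hence $\ln\Lambda(\tilde\theta)=\imath(\tilde\theta,H_T)-\imath(\theta,H_T)$ is integrable with mean zero.

The distribution of $(\theta,H_T,\tilde\theta)$ has KL divergence $T\Lc_T$ from $\Pr((\theta,H_T)\in\cdot)\otimes\pi$, and in particular is absolutely continuous with respect to it. Since $\Lambda(\tilde\theta)>0$, Lemma \ref{le:sqrt} shows that $b(\tilde\theta)<\infty$ almost surely. Lemmas \ref{le:sqrt} and \ref{le:var}(iii) now give
\[
\E[b(\tilde\theta)]=\E\left[\tfrac12\ln\Lambda(\tilde\theta)+b(\tilde\theta)\right]\le T\Lc_T.\qedhere
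\]
\end{proof}

\subsection{Main Results}

We call the labels \emph{$\kappa$-regular} if $\KL\le\kappa\,\dB$ for every pair $P_\nu(\cdot|x),P_{\nu'}(\cdot|x)$. Labels with additive Gaussian noise of known covariance are $4$-regular, however large their means.

\begin{theorem}{\bf (prior mass error bounds)}\label{th:explicit}
For every process and all $s>0$,
$$T\Lc_T\ge\frac{\Phi_T(s)}{1+s}.$$
If the labels are $\kappa$-regular, then
$$T\Lc_T\le\left(1+\frac\kappa s\right)\Phi_T(s).$$
If the labels take $d$ values, then with no regularity assumption, $T\Lc_T\le(1+\kappa/s)(\Phi_T(s)+s/2)$ for $\kappa=4+2\ln(d(T+1))$.
\end{theorem}
\begin{proof}
For a posterior sample $\tilde\theta$,
$$\Phi_T(s)\overset{(a)}{\le}\E\left[\KL(\Pr(\theta\in\cdot|H_T)\|\pi)\right]+s\,\E[b(\tilde\theta)]\overset{(b)}{\le}(1+s)T\Lc_T,$$
where $(a)$ is Lemma \ref{le:var}(ii) and $(b)$ is Lemma \ref{le:posterior}. The second claim is Corollary \ref{cor:mixture} with $Q_\nu=P_\nu$, $\rho=\pi$, and $\lambda=s/\kappa$.

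For the third, use instead $Q_\nu=\frac{T}{T+1}P_\nu+\frac1{T+1}{\rm Uniform}$. Then
$$\dB(P_t^*,Q_\nu(\cdot|X_t))\le\dB(P_t^*,P_\nu(\cdot|X_t))+\tfrac12\ln(1+1/T).$$
By Lemma \ref{le:ratio} with $V=d(T+1)$, the sum of KL divergences in Corollary \ref{cor:mixture} is at most $\kappa(b(\nu)+1/2)$.
\end{proof}

Without mixing, different trajectories of one process can differ greatly in difficulty. We therefore also characterize the realized excess log-loss
$$\ell_T=\sum_{t=0}^{T-1}\ln\frac{dP_t^*}{d\hat P_t}(Y_{t+1})=-\ln Z,$$
whose mean is $T\Lc_T$. The counterpart of $T\epsilon^*$ on a single trajectory is
$$r^*=\sup_{r\ge0}\ \min\{h(r),r\},\qquad h(r)=-\ln\pi\big(\{\nu:b(\nu)\le r\}\big).$$

\begin{theorem}{\bf (realized error bounds)}\label{th:path}
For every process and all $\delta\in(0,1)$, with probability at least $1-2\delta$,
$$\ell_T\ge r^*-\ln\frac{2}{\delta^2}.$$
If $\mathbf d_2\le\kappa_2\,\dB$ for every pair $P_\nu(\cdot|x),P_{\nu'}(\cdot|x)$, then with probability at least $1-\delta$,
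$$\ell_T\le(2+\kappa_2)\,r^*+\ln\frac1\delta.$$
\end{theorem}
\begin{proof}
Let $U=Z^{-1}\int_{\Lambda\le1}\Lambda\,d\pi$. Given $H_T$, this is the posterior distribution function of the likelihood, evaluated at the likelihood of $\theta$. As $\theta$ is itself a posterior sample, $\Pr(U\le\delta)\le\delta$; this is the calibration property of posterior quantiles \cite{CGR}. Let $F=\int_{b<\infty}\sqrt\Lambda\,e^b\,d\pi$. By Lemma \ref{le:sqrt} and Markov's inequality, $\Pr(F\ge1/\delta)\le\delta$. Outside these two events, for all $r\ge0$,
$$\delta Z\le\int_{\Lambda\le1}\Lambda\,d\pi\overset{(a)}{\le}e^{-h(r)}+e^{-r}F\le\frac2\delta\,e^{-\min\{h(r),r\}},$$
where $(a)$ bounds $\Lambda$ by $1$ on $\{b\le r\}$ and by $\sqrt\Lambda\,e^{b-r}$ on $\{r<b<\infty\}$. The set $\{b=\infty\}$ contributes nothing, by Lemma \ref{le:sqrt}. This proves the first claim.

For the second, let $F'=\int_{b<\infty}\Lambda^{-1}e^{-\kappa_2b}\,d\pi$. Given $(\theta,H_t)$, the reciprocal of the $t$th factor of $\Lambda(\nu)$ has mean $\exp(\mathbf d_2(P_t^*\|P_\nu(\cdot|X_t)))$. Successive conditioning gives $\E[F']\le1$, so $F'\le1/\delta$ with probability at least $1-\delta$. On this event, the Cauchy--Schwarz inequality gives, for all $r\geq 0$,
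$$e^{-2h(r)}\le\int_{b\le r}\Lambda\,d\pi\int_{b\le r}\Lambda^{-1}d\pi\le\frac{Ze^{\kappa_2r}}{\delta}.$$
If $r>r^*$ then $h(r)\le r^*$. Take logarithms and let $r\downarrow r^*$.
\end{proof}

\subsection{Comparisons}\label{sec:compare}

When applied to a whole trajectory, the bounds of Haussler and Opper \cite{HO} have the form of $\Phi_T(1)$. In place of $b(\nu)$ they use a divergence between the distributions of $H_T$ under $\theta$ and $\nu$, namely $\KL$ for the upper bound and $\dB$ for the lower bound.

In the process of Lemma \ref{le:necessary}, distinct parameters have infinite KL divergence. Their upper bound is therefore $T\ln2$, whereas $T\Lc_T=\Phi_T(s)=\ln2$. Now let $T$ be even, and modify the process so that for $t\ge1$, $X_t=t$ if $Y_1$ is odd and $X_t=0$ otherwise. Any two trajectory distributions coincide on an event of probability $1/2$. Their lower bound is then at most $\ln2$, whereas $T\Lc_T=\Phi_T(s)=\frac{T-1}{2}\ln2$.

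Without regularity, the factor $\ln T$ in Theorem \ref{th:explicit} cannot be removed, even for binary labels. Let $\theta_0,\ldots,\theta_{T-1}$ be iid ${\rm Bernoulli}(1/T)$, let $X_t=t$, and let $Y_{t+1}\sim{\rm Bernoulli}(\theta_t/2)$. Then
$$T\Lc_T=T\,\H(Y_1)-\ln2\ge\tfrac12\ln(T/2),$$
while Jensen's inequality gives $\Phi_T(s)\le s\,\E\int b\,d\pi\le s\ln2$.

\subsection*{Summary}
\begin{itemize}
\item Prior mass near the truth, measured on the observed inputs, lower bounds the error of every process.
\item With Gaussian noise or bounded likelihood ratios, it determines both the expected and the realized error up to constants.
\end{itemize}

\section{Learning from Sequences}

\subsection{Transformer Process}

For the transformer process, \cite{JVR} provides only an upper bound. In that process the output logits are clipped to have Euclidean norm at most one, so likelihood ratios are at most $e^4$. By Lemma \ref{le:ratio} the labels are $12$-regular, and Theorem \ref{th:explicit} gives
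$$\frac{\Phi_T(1)}{2T}\ \le\ \Lc_T\ \le\ \frac{13\,\Phi_T(1)}{T}.$$
The constants do not depend on the depth, width, context length, vocabulary, or prior. Theorem \ref{th:path} applies as well. We do not evaluate $\Phi_T$ for transformers, but the next example shows how such an evaluation proceeds.

\subsection{Nonlinear Autoregression}

\subsubsection{Data Generating Process}

Let $\theta\sim\mathcal N(0,I_d)$. The inputs are matrices $X_t\in\mathbb R^{m\times d}$ which depend arbitrarily on the preceding data, and
$$Y_{t+1}=\psi(X_t\theta)+W_{t+1},$$
where $W_{t+1}\sim\mathcal N(0,I_m)$ is independent of $(\theta,H_t)$. We assume that $\alpha\|u-v\|\le\|\psi(u)-\psi(v)\|\le\beta\|u-v\|$ for some $0<\alpha\le\beta$. Taking $X_t=Y_t^\top\otimes I_m$ gives, for example, a recurrent network with a Gaussian weight matrix and leaky ReLU units. Its trajectories may explode, and its posterior need not be log-concave. Let
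$$S=\sum_{t=0}^{T-1}X_t^\top X_t,\qquad\Gamma(c)=\frac12\E\left[\ln\det(I+cS)\right],\qquad A_c=cS(I+cS)^{-1}.$$

\subsubsection{Preliminary Results}

Completing the square shows that for all $c,v>0$,
\begin{equation}\label{eq:gauss}
-\ln\int e^{-\frac{c}{2v}(\nu-\theta)^\top S(\nu-\theta)}\,\mathcal N(0,vI)(d\nu)=\frac12\ln\det(I+cS)+\frac{\theta^\top A_c\theta}{2v}.
\end{equation}
Feedback can align $A_c$ with $\theta$. The next lemma limits this alignment by the information acquired.

\begin{lemma}{\bf (alignment bound)}\label{le:align}
For all $c>0$, $\E[\theta^\top A_c\theta]\le4T\Lc_T+2\Gamma(c)$.
\end{lemma}
\begin{proof}
Let $f=\frac14\theta^\top A_c\theta+\frac12\ln\det(I-A_c/2)$. Under the product of the distributions of $\theta$ and $H_T$, $e^f$ has mean one. Hence
$$\E[\theta^\top A_c\theta]\overset{(a)}{\le}4T\Lc_T-2\E[\ln\det(I-A_c/2)]\overset{(b)}{\le}4T\Lc_T+2\Gamma(c),$$
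where $(a)$ is Lemma \ref{le:var}(iii), and $(b)$ uses $(1-x/2)^2\ge1-x$ and $I-A_c=(I+cS)^{-1}$.
\end{proof}

\subsubsection{Main Result}

\begin{theorem}{\bf (nonlinear autoregression error bounds)}
For all $d,m,T\ge1$ and $\eta\in(0,1]$,
$$\frac{1}{(1+\eta)T}\,\Gamma\!\left(\frac{\eta\alpha^2}{4}\right)\ \le\ \Lc_T\ \le\ \frac{1+\eta}{T}\,\Gamma\!\left(\frac{36\beta^2}{\eta^2}\right).$$
\end{theorem}
\begin{proof}
Since $b(\nu)\ge\frac{\alpha^2}{8}(\nu-\theta)^\top S(\nu-\theta)$, equation \eqref{eq:gauss} with $v=1$ gives $\Phi_T(\eta)\ge\Gamma(\eta\alpha^2/4)$. The lower bound follows from Theorem \ref{th:explicit}.

For the upper bound, let $\lambda=3/\eta$, $v=12/\eta$, and $c=\lambda v\beta^2=36\beta^2/\eta^2$. We may assume that $\Gamma(c)<\infty$. We have $\sum_t\KL(P_t^*\|P_\nu(\cdot|X_t))\le\frac{\beta^2}{2}(\nu-\theta)^\top S(\nu-\theta)$, and so
\begin{align*}
T\Lc_T
&\overset{(a)}{\le}\left(1+\frac\eta3\right)\left(\Gamma(c)+\frac{\eta}{24}\E[\theta^\top A_c\theta]\right)\\
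&\overset{(b)}{\le}\left(1+\frac\eta3\right)\left(\left(1+\frac\eta{12}\right)\Gamma(c)+\frac\eta6T\Lc_T\right)\\
&\overset{(c)}{\le}\left(1+\frac{4\eta}9\right)\Gamma(c)+\frac{2\eta}9T\Lc_T,
\end{align*}
where $(a)$ is Corollary \ref{cor:mixture} with $\rho=\mathcal N(0,vI)$ together with \eqref{eq:gauss}, $(b)$ is Lemma \ref{le:align}, and $(c)$ uses $\eta\le1$. As $\E[\theta^\top A_c\theta]\le d$, step $(a)$ also shows that $\Lc_T$ is finite. Rearrange and use $1+4\eta/9\le(1+\eta)(1-2\eta/9)$.
\end{proof}

Because $\Gamma$ is concave and $\Gamma(0)=0$, the two bounds at $\eta=1$ agree within a factor which depends only on $\beta/\alpha$. The dimensions, the horizon, and the stability of the dynamics do not enter this factor.

\section{Conclusion}

\textbf{Summary.} We extended the single-prediction rate-distortion theorem of Jeon and Van Roy from iid data to arbitrarily dependent data. The extension rests on proxies chosen in hindsight and on a sharp comparison between a process and its iid replay. For labels with Gaussian noise or bounded likelihood ratios, it leads to explicit two-sided bounds on the expected and the realized error.

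\textbf{Future Research.} The largest possible value of $\Lc_T/\epsilon^*$ lies between $3.14$ and $4$, and remains to be determined. It is also open whether, without regularity, the rate $\I(\tilde\theta;\theta,\hat\mu)$ alone gives a lower bound up to a universal constant. Finally, evaluating $\Phi_T$ for transformers would settle how their error depends on depth.

\begin{thebibliography}{99}
\bibitem{AKKS} A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem{Barron} A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1999.
\bibitem{BSZ} D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.
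\bibitem{CGR} S. R. Cook, A. Gelman, and D. B. Rubin. Validation of software for Bayesian models using posterior quantiles. \emph{Journal of Computational and Graphical Statistics}, 15(3), 2006.
\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{HJW} Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.
\bibitem{HO} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25(6), 1997.
\bibitem{JLLV} H. J. Jeon, J. D. Lee, Q. Lei, and B. Van Roy. An information-theoretic analysis of in-context learning. \emph{ICML}, 2024.
\bibitem{JVR} H. J. Jeon and B. Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.
\bibitem{KZS} M. Kavian, A. Zaidi, and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.
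\bibitem{PW} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5), 1999.
\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\bibitem{Ziemann} I. Ziemann. A short information-theoretic analysis of linear auto-regressive learning. arXiv:2409.06437, 2024.
\end{thebibliography}

\end{document}
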